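\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem*{hypothesis}{Hypothesis H}

\newcommand{\tr}{^\mathrm{T}}
\newcommand{\defeq}{\doteq}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CB}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\title{Polynomial-Time Confidence Ellipsoids without Noise Symmetry: Shrinkage Rates and Matching Low-Degree Bounds for Gaussian Regressors}
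\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear regression with independent symmetric noise, the Sign-Perturbed Sums outer ellipsoid has finite sample coverage, shrinks at the optimal rate, and is computable in polynomial time. We study which rate remains computable if coverage is required for all independent noises with median zero. We give a polynomial-time algorithm that has this coverage for every regressor matrix. We analyze its size for $n=d^{\kappa}$ independent standard Gaussian regressors in dimension $d$, $\kappa>1$, and noise densities that are bounded, and bounded away from zero near the origin. If the noise has $a\geq1$ bounded moments, the radius is at most
$\min\{(d/n)^{(1-1/a)/4},\,(d/n)^{1/2}(1+d^3/n)^{1/8}\}$
up to logarithms. For $\kappa\geq3$ this is the statistically optimal rate. For every $\kappa<3$ and every $a$, we prove that a valid ellipsoid smaller by a power of $d$ would solve an explicit detection problem on which all low-degree statistics fail. If that problem is hard for polynomial time, which is an unproved hypothesis, then the formula gives the exact polynomial-time exponent for all $\kappa$ and $a$. Under this hypothesis, dropping symmetry raises the sample size needed for a computable ellipsoid of optimal size from about $d$ to about $d^3$, even when the actual noise is Gaussian.
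\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{model} estimated from noisy data is far more useful when it comes with a guaranteed error bound. For linear regression, the textbook bound is an ellipsoid derived from the central limit theorem \cite{Ljung}, and its coverage is only approximate. Finite sample system identification replaces it by regions whose coverage is guaranteed under qualitative assumptions on the noise \cite{CampiWeyer,SPS}. Such a region is usually defined by a membership test. Robust design, however, needs an explicit set, such as an ellipsoid with a known center and known axes.

The ellipsoidal outer approximation (EOA) of the Sign-Perturbed Sums (SPS) method \cite{SPS} computes such a set by semidefinite programming. Szentp\'eteri and Cs\'aji \cite{EOA} proved that its size decreases at the optimal rate in the sample size, and later treated ridge regression \cite{Ridge}. Thus finite sample coverage, optimal size and polynomial running time are compatible when the noise terms are independent and \emph{symmetric}.

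Symmetry is the most restrictive part of this assumption. Its natural relaxation is that each noise term has \emph{median zero}, which allows skewed noise whose shape depends on the regressor. Point estimation remains easy, since the least absolute deviations (LAD) estimate solves a linear program \cite{Koenker}. Finite sample confidence regions are also available \cite{Coudin,CHJ,Guille}, but bounding them involves grid search, simulation or mixed-integer programming. Sample splitting gives further regions that are defined by a membership test \cite{Universal,Takatsu}. In the contamination model of \cite{Xie}, intervals for one coefficient are obtained when $n\gg d^2$. These results do not determine how small an explicit ellipsoid can be if it has to be valid for all median-zero noises and computed in polynomial time. This is the question we address.

Two lines of work in computational statistics are close to ours. Diakonikolas, Gao, Kane and Luo \cite{DGKL} showed that adaptive confidence sets for a contaminated Gaussian mean face a statistical query barrier that point estimates do not face. Like them, we use the hidden direction technique of \cite{DKS}, in our case with labels as in \cite{DKongS}. The second line concerns certificates that a random subspace contains no nearly sparse vector. Algorithms are given in \cite{GHR,DHPT} and low-degree lower bounds in \cite{MaoWein,ChenOrsi}. These lower bounds do not apply directly to confidence ellipsoids, because a confidence procedure need not certify any property of the regressors. It only has to be right with high probability over the noise.

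To state the results, let $n=\lceil d^\kappa\rceil$ and suppose that the noise has $a$ moments, where $a=\infty$ stands for subgaussian tails. Put $\kappa_a\defeq(5a+2)/(3a+2)$, $\kappa_\infty\defeq5/3$, and
\begin{equation}\label{eq:gamma}
\gamma(\kappa,a)\defeq
\begin{cases}
(1-\tfrac1a)(\kappa-1)/4 & 1<\kappa\leq\kappa_a,\\
(5\kappa-7)/8 & \kappa_a\leq\kappa\leq3,\\
(\kappa-1)/2 & \kappa\geq3.
\end{cases}
\end{equation}
The contributions are the following.
\begin{enumerate}
\item We give a polynomial-time confidence ellipsoid that is valid for every regressor matrix and all independent median-zero noises (Theorem \ref{thm:cover}). Its only input besides the data is the confidence level.

\item For standard Gaussian regressors and noise densities that are regular in the sense of \ref{a:dens} below, its size is at most $d^{-\gamma(\kappa,a)}$ up to logarithms (Theorem \ref{thm:size}). The algorithm does not need to know $a$.

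\item For all $\kappa\in(1,3)$ and $a\in[1,\infty]$, any valid procedure with a better exponent solves a detection problem, and we prove that low-degree statistics cannot solve this problem (Theorem \ref{thm:lower}). If polynomial-time tests cannot solve it either, then \eqref{eq:gamma} is the exact polynomial-time exponent (Corollary \ref{cor:main}).
\end{enumerate}
The three theorems are unconditional. Only the corollary uses a hardness hypothesis. As an example, take Gaussian noise and $n=d^2$. The SPS EOA then has size of order $d^{-1/2}$, whereas \eqref{eq:gamma} gives $d^{-3/8}$.

\emph{Notations:} We write $[n]\defeq\{1,\dots,n\}$, $\BI$ for an indicator and $I$ for an identity matrix. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $\nu\defeq\sqrt{d/n}$. Positive constants $c,C$ may change from line to line and depend only on the parameters held fixed. Limits are taken as $d\to\infty$, and ``w.h.p.'' means with probability tending to one, uniformly in the true parameter and the admitted noise laws. We write $X\lesssim Y$ if $X\leq Y\log^Cd$ w.h.p.

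\section{Problem setting}
\subsection{Data Generation}
The observations are
\begin{equation}
Y_t\defeq\varphi_t\tr\theta^*+W_t,\qquad t\in[n],
\end{equation}
with $n\geq2$, regressors $\varphi_t\in\BR^d$, an unknown parameter $\theta^*\in\BR^d$ and noise terms $W_t$. The matrix with rows $\varphi_t\tr$ is $\Phi_n$. For $S\subseteq[n]$, let
\begin{equation}
R_S\defeq\sum_{t\in S}\varphi_t\varphi_t\tr,\qquad
J_S(\theta)\defeq\sum_{t\in S}|Y_t-\varphi_t\tr\theta|.
\end{equation}

\subsection{Assumptions}
Coverage is required under a single assumption.
\begin{assumption}\label{a:med}
The variables $\{W_t\}$ are independent, with $\BP(W_t>0)\leq1/2$ and $\BP(W_t<0)\leq1/2$ for all $t$.
\end{assumption}

Fix $\alpha\in(0,1/2)$. A \emph{valid procedure} is a possibly randomized map from the data to an ellipsoid $\mathcal{E}$ such that $\BP(\theta^*\in\mathcal{E})\geq1-\alpha$ for every deterministic $\Phi_n$, every $\theta^*$ and every noise satisfying \ref{a:med}. Any center and shape may be used, and $\mathcal{E}=\BR^d$ is allowed. The \emph{size} of $\mathcal{E}$ is the length of its longest semi-axis. The definition therefore covers every confidence region for which an enclosing ball can be computed. We disregard rounding, and count linear programs, eigendecompositions and Gaussian sampling as polynomial-time operations.

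The remaining assumptions describe the data on which size is measured. They play no role in coverage.
\begin{assumption}\label{a:gauss}
We have $n=\lceil d^\kappa\rceil$ for a fixed $\kappa>1$. The regressors are i.i.d.\ $\mathcal{N}(0,I)$ and independent of the noise.
\end{assumption}
\begin{assumption}\label{a:dens}
For a fixed $L$, each $W_t$ has a density that is at most $L$ everywhere and at least $1/L$ on $[-1,1]$.
\end{assumption}
\begin{assumption}\label{a:tail}
For a fixed $a\in[1,\infty)$, we have $\BE|W_t|^a\leq L^a$ for all $t$. For $a=\infty$, we require instead that $\BP(|W_t|>x)\leq2\exp(-x^2/L^2)$ for all $x>0$.
\end{assumption}
The noise may be skewed and nonstationary under all four assumptions.

\section{The confidence ellipsoids}
\subsection{The SPS ellipsoid under symmetry}
We first record what symmetry provides. Let the columns of $V$ be an orthonormal basis of the range of $\Phi_n$. Let $\hat\theta$ be the least squares estimate, $\hat w$ its residual vector, and $\Sigma$ a diagonal matrix of random signs. With $z\defeq V\tr\Phi_n(\theta-\hat\theta)$, each of the finitely many programs that define the SPS EOA \cite{SPS,EOA} maximizes $\|z\|$ subject to
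\begin{equation}
\|z\|\leq\|V\tr\Sigma\hat w-V\tr\Sigma Vz\|.
\end{equation}
Under \ref{a:gauss}, $\|V\tr\Sigma V\|\leq1/2$ w.h.p., because the Gram matrices of the two sign classes are both $(1+o(1))nI/2$. Hence $\|z\|\leq2\|V\tr\Sigma\hat w\|$. For symmetric noise with variances at most $L^2$, we have $\BE\|V\tr\Sigma\hat w\|^2\leq L^2d$. The SPS EOA thus has size $\mathcal{O}_P(\nu)$ for every $\kappa>1$. Its coverage guarantee, however, requires symmetry.

\subsection{An ellipsoid for median-zero noise}
Algorithm \ref{alg} computes a pilot estimate from half of the data, and uses the other half to bound the error $\Delta$ of this estimate. It compares losses on the second half, as in \cite{Universal,Takatsu}, and turns the comparison into an upper bound on $\sum_{t\in T}|\varphi_t\tr\Delta|$. Here $T$ indexes the $\sqrt{nd}$ smallest residuals. The bound controls $\|\Delta\|$ unless the vector $(\varphi_t\tr\Delta)_{t\in T}$ is nearly sparse. The algorithm excludes sparsity in two ways. Step 4 uses a spectral certificate. Step 5 uses the fact that large values of $|\varphi_t\tr\Delta|$ must produce large residuals.

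\begin{algorithm}[t]
\caption{Pseudocode: Median-Zero Ellipsoid\,$(\alpha)$}
\label{alg}
\begin{algorithmic}[1]
\STATE Let $H_1\defeq[\lfloor n/2\rfloor]$ and $H\defeq[n]\setminus H_1$. Compute a minimizer $\tilde\theta$ of $J_{H_1}$, and $r_t\defeq Y_t-\varphi_t\tr\tilde\theta$ for $t\in H$.
\STATE Let $k\defeq\min\{\lceil\sqrt{nd}\rceil,|H|\}$. Let $T$ index the $k$ smallest and $U$ the $\lfloor k/(2+\log^2n)\rfloor$ largest values of $|r_t|$. Put $\bar r\defeq\max_{t\in H\setminus U}|r_t|$.
\STATE With $\ell\defeq\log(2/\alpha)$, compute
\begin{gather*}
\Gamma\defeq J_H(\tilde\theta)+J_T(\tilde\theta)-\min\nolimits_\theta J_{H\setminus T}(\theta),\\
\Omega\defeq(2\ell\|R_H\|)^{1/2},\qquad \Xi\defeq\max\nolimits_{t\in H}\|\varphi_t\|^2.
\end{gather*}
\STATE Let $A_t\defeq\varphi_t\varphi_t\tr-I$. Let $M$ be the symmetric block matrix indexed by $T\times T$ with blocks $M_{tt'}\defeq A_{t'}A_t$ for $t\neq t'$ and $M_{tt}\defeq0$. Put $\lambda_1\defeq\lambda_{\min}(R_T)$,
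\begin{gather*}
N\defeq\Big\lfloor\min\Big\{\frac{\lambda_1}{4},\frac{\lambda_1^2}{32(1+\|M\|)}\Big\}\Big\rfloor,\\
\beta\defeq(\lambda_1N/2)^{1/2}\,\BI(\lambda_1\geq16\,\Xi).
\end{gather*}
Set $\rho_1\defeq\Gamma/(\beta-\Omega)$ if $\beta>\Omega$, and $\rho_1\defeq\infty$ otherwise.
\STATE Put $\lambda_2\defeq\lambda_1-4\|R_U\|-4\ell\,\Xi$. If $\lambda_2>0$, set
\begin{equation*}
\rho_2\defeq\bar r\,\Omega/\lambda_2+(\bar r\,\Gamma/\lambda_2)^{1/2},
\end{equation*}
and otherwise set $\rho_2\defeq\infty$.
\STATE Return $\{\theta:\|\theta-\tilde\theta\|\leq\rho\}$, where $\rho\defeq\min\{\rho_1,\rho_2\}$.
\end{algorithmic}
\end{algorithm}

The algorithm solves two linear programs and four eigenvalue problems. It returns a ball, which can be enclosed in an ellipsoid with shape matrix $R_{[n]}$ if that form is preferred. Under \ref{a:gauss}, this changes the size by a factor $1+o(1)$.

\begin{theorem}\label{thm:cover}
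Algorithm \ref{alg} is a valid procedure. That is, under \ref{a:med}, for all $n\geq2$, $d$, $\Phi_n$ and $\theta^*$,
\begin{equation}
\BP(\|\theta^*-\tilde\theta\|\leq\rho)\geq1-\alpha.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the first half of the data. Then $\Delta\defeq\theta^*-\tilde\theta$ and $v_t\defeq\varphi_t\tr\Delta$ are fixed, and $r_t=W_t+v_t$ for $t\in H$. By randomly splitting any atom at zero, we can write $W_t=s_t|W_t|$ with i.i.d.\ fair signs $s_t$. These signs may depend on the magnitudes.

\emph{Step i)} By Hoeffding's inequality, $-\sum_Hs_tv_t\leq\Omega\|\Delta\|$ with probability at least $1-\alpha/2$. On this event,
\begin{equation*}
\sum_{t\in H}|W_t|=\sum_{t\in H}s_t(r_t-v_t)\leq J_H(\tilde\theta)+\Omega\|\Delta\|.
\end{equation*}
We subtract $\sum_{H\setminus T}|W_t|\geq\min_\theta J_{H\setminus T}(\theta)$ and use $|v_t|\leq|W_t|+|r_t|$ to obtain
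\begin{equation}\label{eq:l1}
\sum_{t\in T}|v_t|\leq\Gamma+\Omega\|\Delta\|.
\end{equation}

\emph{Step ii)} We show that, deterministically,
\begin{equation}\label{eq:cert}
\sum_{t\in T}|\varphi_t\tr h|\geq\beta\qquad\text{for all unit vectors }h.
\end{equation}
We may assume $\beta>0$. For $S\subseteq T$ with $|S|\leq N$, put $E_S\defeq\sum_S(\varphi_t\tr h)^2$. Note that $\|A_th\|^2\leq\Xi(\varphi_t\tr h)^2+1$. The sum of the cross terms in $\|\sum_SA_th\|^2$ is the quadratic form of $M$ at the vector with blocks $\BI(t\in S)h$. Therefore
\begin{equation*}
(E_S-|S|)^2\leq\Big\|\sum_{t\in S}A_th\Big\|^2\leq\Xi E_S+|S|(1+\|M\|).
\end{equation*}
Suppose that $E_S>\lambda_1/2$. Then $|S|\leq E_S/2$ and $\Xi\leq E_S/8$, so $E_S^2/4\leq E_S^2/8+\lambda_1^2/32$, which is a contradiction. Hence $E_S\leq\lambda_1/2$ for all such $S$, and in particular $N<k$.

Now let $S$ index the $N$ largest values of $|\varphi_t\tr h|$. Each remaining square is at most $\lambda_1/(2N)$, and their sum is at least $\lambda_1/2$. This proves \eqref{eq:cert}. Together with \eqref{eq:l1}, it gives $\|\Delta\|\leq\rho_1$.

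\emph{Step iii)} Order $H$ by decreasing $|v_t|$, and put $b_t\defeq\BI(s_tv_t\geq0)$. Since $\BE e^{1/4-b_t}\leq1$, Jensen's inequality gives $\BE e^{x(1/4-b_t)}\leq1$ for $x\in[0,1]$. We take $x=v_t^2/\max_Hv_{t'}^2$, with $0/0\defeq0$, and apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\alpha/2$, every initial segment $S$ of the ordering satisfies
\begin{equation*}
\sum_{t\in S}v_t^2\leq4\sum_{t\in S}b_tv_t^2+4\ell\,\Xi\|\Delta\|^2.
\end{equation*}
The set $\{t:|v_t|>\bar r\}$ is an initial segment. Its members with $b_t=1$ have $|r_t|\geq|v_t|>\bar r$, so they belong to $U$. Thus
\begin{equation*}
\sum_{t\in T}v_t^2\leq\bar r\sum_{t\in T}|v_t|+(4\|R_U\|+4\ell\,\Xi)\|\Delta\|^2.
\end{equation*}
By \eqref{eq:l1}, $\lambda_2\|\Delta\|^2\leq\bar r\,\Gamma+\bar r\,\Omega\|\Delta\|$, and hence $\|\Delta\|\leq\rho_2$. A union bound over the two events finishes the proof.
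\end{proof}

\section{Sample complexity of the median-zero ellipsoid}
\begin{theorem}\label{thm:size}
Under \ref{a:med}--\ref{a:dens}, with no moment assumption, the radius of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:size1}
\rho\lesssim\sqrt{\frac dn}\Big(1+\frac{d^3}{n}\Big)^{1/8}.
\end{equation}
If \ref{a:tail} also holds, then
\begin{equation}\label{eq:size2}
\rho\lesssim\min\bigg\{\Big(\frac dn\Big)^{\frac14(1-\frac1a)},\ \sqrt{\frac dn}\Big(1+\frac{d^3}{n}\Big)^{1/8}\bigg\},
\end{equation}
that is, $\rho\lesssim d^{-\gamma(\kappa,a)}$.
\end{theorem}

The threshold $d^3$ has a simple origin. About $\sqrt{nd}$ residuals are smaller than the estimation error, and the spectral certificate loses only logarithms once it has $d^2$ vectors. The first term of \eqref{eq:size2} comes from the geometric mean of the $\nu$-quantile and the $(1-\nu)$-quantile of the absolute residuals.

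\begin{remark}\label{rem:stat}
Theorem \ref{thm:cover} remains true if $\beta$ is replaced by the exact minimum of the left side of \eqref{eq:cert}. By \eqref{eq:true} and \eqref{eq:Gamma} below, this gives $\rho\lesssim\nu$ for every $\kappa>1$ under \ref{a:med}--\ref{a:dens}. With unlimited computation, dropping symmetry therefore costs at most logarithms.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:size}}]
We bound the pilot error, then describe the regressors with small residuals, then bound $\Gamma$, and finally evaluate the two radii. We use the following consequence of symmetrization and contraction \cite[Chapters 4 and 6]{LT}. If the pairs $(\psi_t,\varphi_t)$ are independent, and each $\psi_t$ is a $1$-Lipschitz function with $\psi_t(0)=0$, then
\begin{multline}\label{eq:contr}
\BE\sup_{\|h\|\leq x}\Big|\sum_t\big(\psi_t(\varphi_t\tr h)-\BE\psi_t(\varphi_t\tr h)\big)\Big|\\
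\leq4x\Big(\sum_t\BE\|\varphi_t\|^2\Big)^{1/2}.
\end{multline}

\emph{Step i)} By \ref{a:med} and \ref{a:dens}, $\BE(|W_t-x|-|W_t|)\geq\min\{x^2,1\}/L$. On the sphere $\|h\|=\nu\log d$, the function $J_{H_1}(\theta^*+h)-J_{H_1}(\theta^*)$ therefore has mean at least $cd\log^2d$. By \eqref{eq:contr}, its uniform deviation from the mean is $\mathcal{O}_P(d\log d)$. Convexity gives $\|\Delta\|\leq\nu\log d$ w.h.p.

We condition on such a $\Delta$ and write $\Delta=\|\Delta\|e$ with a unit vector $e$. For $t\in H$, decompose $\varphi_t=\zeta_te+\varphi_t^\perp$, where $\varphi_t^\perp$ is orthogonal to $e$. Since $r_t=W_t+\|\Delta\|\zeta_t$, the vectors $\varphi_t^\perp$ are independent of all residuals and of all $\zeta_t$. Standard Gaussian bounds give $\max_t\zeta_t^2\leq4\log n$, $\Xi\leq2d$ and $\Omega\leq C\sqrt n$ w.h.p. Note also that $k\sim n\nu$ and $k/d\to\infty$.

\emph{Step ii)} Let $H(x)\defeq\{t\in H:|r_t|\leq x\}$. For $x\leq1/2$ and $c_0>0$, Assumption \ref{a:dens} implies
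\begin{gather*}
x/L\leq\BP(|r_t|\leq x)\leq2Lx,\\
\BP(|r_t|\leq x,\,|\zeta_t|\leq c_0)\leq2Lxc_0.
\end{gather*}
Put $x_1\defeq\nu\log^3d$ and $T'\defeq H(x_1)\setminus T$. By Chebyshev's inequality, w.h.p.\ $T\subseteq H(8L\nu)$ and $cnx_1\leq|T'|\leq Cnx_1$. Moreover, for a small constant $c_0$, at least half of the members of each of $T$ and $T'$ have $|\zeta_t|>c_0$.

Condition on all $(\zeta_t,W_t)$. If $|\zeta_t|>c_0$, the conditional mean of $|\varphi_t\tr h|$ is at least
\begin{equation*}
\max\{c_0|e\tr h|,\ \sqrt{2/\pi}\,\|h-ee\tr h\|\}\geq c\|h\|.
\end{equation*}
For $S\in\{T,T'\}$, the conditional version of \eqref{eq:contr} bounds the expected deviation over unit vectors by $C\sqrt{|S|d}=o(|S|)$. Hence, w.h.p.,
\begin{equation}\label{eq:true}
\sum_{t\in S}|\varphi_t\tr h|\geq c|S|\,\|h\|\quad\text{for all }h,\quad S\in\{T,T'\}.
\end{equation}
By the Cauchy--Schwarz inequality, $\lambda_1\geq ck$.

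\emph{Step iii)} Let $\psi(x)\defeq\sign(x)\BI(|x|>x_1)$ and $b\defeq\sum_H\psi(r_t)\varphi_t$. The component of $b$ orthogonal to $e$ is $\mathcal{O}_P(\sqrt{nd})$. The function $x\mapsto\BE\psi(W_t+x)$ is $2L$-Lipschitz, so $|\BE\psi(r_t)\zeta_t|\leq2L\|\Delta\|$, and the variance of $e\tr b$ is at most $n$. It follows that $\|b\|=\mathcal{O}_P(n\nu\log d)=o_P(|T'|)$. By \eqref{eq:true}, w.h.p.\ for every $h$,
\begin{align*}
J_{H\setminus T}(\tilde\theta+h)
&\geq J_{H\setminus H(x_1)}(\tilde\theta)-b\tr h\\
&\quad+\sum_{t\in T'}\big(|\varphi_t\tr h|-|r_t|\big)\\
&\geq J_{H\setminus H(x_1)}(\tilde\theta)-J_{T'}(\tilde\theta).
\end{align*}
Consequently,
\begin{equation}\label{eq:Gamma}
\Gamma\leq2J_{H(x_1)}(\tilde\theta)\leq Cnx_1^2\lesssim d.
\end{equation}

\emph{Step iv)} The regressors in $T$ are Gaussian except in the direction $e$, where they were affected by the selection. The following lemma, proved in Appendix \ref{app:tech}, covers this situation.
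\begin{lemma}\label{lem:norm}
Let $d\leq k\leq d^C$, let $g_1,\dots,g_k$ be i.i.d.\ $\mathcal{N}(0,I)$, and let $e$ be a unit vector. Suppose that $\varphi_t=g_t+\delta_te$ with arbitrary random $\delta_t$ satisfying $\max_t|\delta_t|\lesssim1$. Then the matrix $M$ formed from these vectors satisfies $\|M\|\lesssim k+d\sqrt k$.
\end{lemma}
We apply the lemma with $g_t\defeq\varphi_t^\perp+\zeta_t'e$, where the $\zeta_t'$ are fresh standard normal variables. It gives $N\gtrsim\min\{k,k^{3/2}/d\}$. With $B_0\defeq(1+d^3/n)^{1/8}\leq2d^{1/4}$, we get $\beta\gtrsim k/B_0$. This exceeds $\Omega$ by a power of $d$, so $\rho_1\lesssim dB_0/k\leq\nu B_0$, which is \eqref{eq:size1}.

Next, $\|R_U\|\leq C(|U|\log n+d)=o(k)$ w.h.p., and hence $\lambda_2\geq ck$. Under \ref{a:tail}, Markov's inequality for the number of large $|W_t|$ gives $\bar r\lesssim\nu^{-1/a}$. Therefore
\begin{equation*}
\rho_2\lesssim\nu^{\frac12(1-\frac1a)}\Big(1+d^{-\frac12}\nu^{-\frac12(1+\frac1a)}\Big).
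\end{equation*}
If the first term in \eqref{eq:size2} is the smaller one, then $\nu^{-(1+1/a)/2}\leq B_0$ and the bracket is bounded. This proves \eqref{eq:size2}.
\end{proof}

\section{A matching low-degree lower bound}
We now relate smaller ellipsoids to a detection problem. Its input consists of $n$ vectors in $\BR^d$, each carrying a label in $\BR^2$. Under the null law $\BP_0$, the vectors are i.i.d.\ $\mathcal{N}(0,I)$ and independent of the labels.

Let $\CF_D$ be the linear span of those functions in $L^2(\BP_0)$ that depend on the labels and on at most $D$ of the vectors. The dependence may be arbitrary. In particular, $\CF_D$ contains every polynomial of degree $D$ in the vectors whose coefficients are bounded functions of the labels. This is a labelled version of the low-degree classes studied in \cite{KWB,BBHLS}.

\begin{theorem}\label{thm:lower}
Fix $\kappa\in(1,3)$, $a\in[1,\infty]$ and $\epsilon_0>0$, and let $L$ be large enough, depending only on $a$. There are $\delta>0$ and, for all large even $d$, explicit laws $\BP_0,\BP_1$ with the following properties.
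\begin{enumerate}
\item Suppose that a valid procedure has size at most $d^{-\gamma(\kappa,a)-\epsilon_0}$ w.h.p.\ under \ref{a:med}--\ref{a:tail}. Then one call to it and polynomially many further operations give a test of $\BP_0$ against $\BP_1$ with both error probabilities at most $\alpha+o(1)$. The size bound is needed only for i.i.d.\ symmetric noise, and for $a=\infty$ only for i.i.d.\ $\mathcal{N}(0,\lambda^2)$ noise with $\lambda\in[1,2]$.
\item For $D\defeq\lfloor d^\delta\rfloor$, uniformly over $f\in\CF_D$,
\begin{equation}\label{eq:ld}
|\BE_1f-\BE_0f|\leq o(1)\sqrt{\mathrm{Var}_0(f)}.
\end{equation}
\end{enumerate}
\end{theorem}

Bounds of the form \eqref{eq:ld} are standard evidence of computational hardness for Gaussian hidden direction problems. They do not prove hardness. Lattice methods beat low-degree predictions for some noiseless problems \cite{ZSWB}, and a general form of the low-degree conjecture has a counterexample \cite{Mao}. We add noise to the hidden coordinate for the first reason, and we state a hypothesis only for the laws at hand.

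\begin{hypothesis}
For the laws constructed in the proof of Theorem \ref{thm:lower}, no polynomial-time test keeps the sum of its error probabilities bounded away from one.
\end{hypothesis}

\begin{corollary}\label{cor:main}
Let $\kappa>1$, $a\in[1,\infty]$, and let $L$ be as in Theorem \ref{thm:lower}. If $\kappa<3$, assume Hypothesis H. Then the smallest size that a valid polynomial-time procedure attains w.h.p.\ under \ref{a:med}--\ref{a:tail} is $d^{-\gamma(\kappa,a)+o(1)}$.
\end{corollary}
\begin{proof}
Theorems \ref{thm:cover} and \ref{thm:size} give the upper bound, and Theorem \ref{thm:lower} gives the lower bound for $\kappa<3$. For $\kappa\geq3$, the center of a smaller ellipsoid would have error $o(\nu)$ with probability at least $1/2$, uniformly in $\theta^*$. This contradicts the minimaxity of least squares under Gaussian noise.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
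The law $\BP_1$ hides a regressor coordinate $u$ such that the conditional median of the output is $\tau u$, although low-order moments suggest that the output is independent of the regressors. Our construction leaves a mismatch in these moments, but confines it to residuals of order $\tau_0\ll\nu$. The second half of the regressors then acts as a nuisance. Since its coefficients are unknown, residuals can be located only up to an error of order $\nu$, and this conceals the mismatch. We define the laws, analyze the reduction under each of them, and then prove \eqref{eq:ld}.

\emph{Step i)} Let
\begin{equation}\label{eq:B}
B\defeq\min\big\{\nu^{-\frac12(1+\frac1a)},\,(d^3/n)^{1/8}\big\}.
\end{equation}
Then $\nu B\sim d^{-\gamma(\kappa,a)}$, and
\begin{equation}\label{eq:Bfacts}
\nu B\leq1,\qquad n\nu B^4\leq d^2,\qquad B\leq2d^{1/5}.
\end{equation}
For the last bound, use the first term of \eqref{eq:B} if $\kappa\leq7/5$ and the second otherwise. Fix $\epsilon\in(0,\epsilon_0/2)$ so small that $B\geq d^{2\epsilon}$ for large $d$, and put
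\begin{equation}
\tau\defeq\nu Bd^{-2\epsilon},\qquad\tau_0\defeq\nu d^{-\epsilon},\qquad\Lambda\defeq\tau\log d.
\end{equation}

Let $f_0$ be the standard normal density, and let $\{h_i\}$ be the orthonormal Hermite polynomials. Fix an integer $K_0\geq4/\epsilon$. Choose a polynomial $q$ on $[1,2]$ with $\int_1^2q=1$ and $\int_1^2x^iq(x)\,dx=0$ for $1\leq i<K_0$. Extend it to an odd function that vanishes unless $1\leq|x|\leq2$. All its moments of order less than $K_0$ are then zero. Put $G(r)\defeq q(r/\tau_0)/f_0(r)$. The next lemma is proved in Appendix \ref{app:law}.

\begin{lemma}\label{lem:law}
For large $d$, there is a random triple $(r,m,u)$ with the following properties, where $s\defeq\sign(r-\tau u)$ if $m=0$, and $s\defeq\sign(m)$ otherwise.
\begin{enumerate}
\item[(a)] The variable $r$ is standard normal and independent of $m$, and $|u|\leq4B$. The variable $m$ is symmetric and $\BP(m\neq0)\to0$. If $a<\infty$, then $\BE|m|^a\to0$. If $a=\infty$, then $m=0$.
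\item[(b)] $\BE[s\,|\,u]=0$.
\item[(c)] $\BP(m=0,|r-\tau u|\leq x)\leq Cx$ for $0<x\leq\tau/4$. If $m\neq0$, then $|m|\geq(1+\tau|u|)(\log n)/6$.
\item[(d)] For $i\geq1$,
\begin{equation*}
\BE[h_i(u)\,|\,r,m]=F_i(r,m)+\vartheta_iG(r)\BI(m=0),
\end{equation*}
where $|\vartheta_i|\leq C^i$, $F_1=F_2=0$, $\BE F_3^2\leq C\Lambda^2$, and
\begin{equation*}
\BE F_i^2\leq C^i\big(\Lambda B^{2i-5}+\BI(i\geq6)\big),\qquad i\geq4.
\end{equation*}
\end{enumerate}
\end{lemma}

Let $p\defeq d/2$. We arrange the $n$ vectors as the rows of $[X,\bar X]$, with $X,\bar X\in\BR^{n\times p}$, and denote the labels by $(y_t,m_t)$. Under $\BP_0$, the labels are i.i.d.\ copies of $(r,m)$.

Under $\BP_1$, draw independent uniform unit vectors $\omega_1,\omega_2\in\BR^p$. Draw an angle $\psi\in(0,\pi/2)$ such that $\cot\psi$ has the law of a ratio $\chi_{n-p}/\chi_p$ of independent chi variables, conditioned on $\sin^2\psi\geq\nu^2/4$. The conditioning event has probability tending to one. Let $r,m,u\in\BR^n$ now collect $n$ independent copies of the triple, and let $g,g'\sim\mathcal{N}(0,I)$ be independent of everything else. Define
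\begin{gather}
y\defeq r\cos\psi-g\sin\psi,\qquad z\defeq r\sin\psi+g\cos\psi,\notag\\
u'\defeq(1-n^{-4})^{1/2}u+n^{-2}g'.
\end{gather}
Finally, let $X\omega_1=u'$ and $\bar X\omega_2=z$. In the directions orthogonal to $\omega_1$ and $\omega_2$, respectively, the rows of $X$ and $\bar X$ are independent standard Gaussian vectors.

\emph{Step ii)} The test builds a regression data set from its input. Put $e\defeq y/\|y\|$ and $Z\defeq(I-ee\tr)\bar X$, and let $Q\defeq Z(Z\tr Z)^{-1/2}$. Draw the following independently: the square root $S$ of a $p\times p$ standard Wishart matrix with $n$ degrees of freedom, a variable $\chi\sim\chi_{n-p}$, vectors $\xi,\theta_2\sim\mathcal{N}(0,I)$ in $\BR^p$, and $\lambda$ uniform on $[1,2]$. Run the procedure on
\begin{equation}\label{eq:red}
\Phi_n\defeq[X,\,QS],\qquad Y\defeq\lambda(\chi e+Q\xi)+m+QS\theta_2.
\end{equation}
Let $c_1$ consist of the first $p$ coordinates of the center of the returned ellipsoid. The test decides for $\BP_0$ if and only if $\|c_1\|$ plus the size is less than $\tau$.

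Under $\BP_0$, the frame $Q$ is uniformly distributed. Given $Q$, the vector $e$ is uniform on the unit sphere of the orthogonal complement of its range. Hence $\Phi_n$ is a standard Gaussian matrix, and $\chi e+Q\xi$ is an independent standard Gaussian vector. Given $\lambda$ and $\theta_2$, the data \eqref{eq:red} follow the regression model with $\theta^*=(0,\theta_2)$ and i.i.d.\ noise distributed as $\lambda r_1+m_1$. By Lemma \ref{lem:law}(a), this noise is symmetric and satisfies \ref{a:dens} and \ref{a:tail}, and it is Gaussian if $a=\infty$. With probability at least $1-\alpha-o(1)$, the ellipsoid contains $\theta^*$ and has size less than $\tau/2$. The test is then correct.

\emph{Step iii)} We show that under $\BP_1$ the data \eqref{eq:red} are within $o(1)$, in total variation (TV), of a mixture of regression models that satisfy \ref{a:med} and whose first $p$ coefficients have norm at least $\tau$. By validity, the test then decides for $\BP_1$ with probability at least $1-\alpha-o(1)$.

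Condition on $\mathcal{G}\defeq(r,m,u,\omega_1,X)$. The law of $Q$ is invariant under right multiplication by orthogonal matrices, and under left multiplication by orthogonal matrices that fix $r$. The orbits of these actions are indexed by $\|Q\tr r\|$. Hence the TV distance of $Q$ from a uniform frame equals the TV distance between the corresponding laws of $\|(I-QQ\tr)r\|/\|Q\tr r\|$. For a uniform frame, this ratio is distributed as $\chi_{n-p}/\chi_p$.

To find the actual ratio, note that $r=y\cos\psi+z\sin\psi$, and that $(I-ee\tr)z=Z\omega_2$ is in the range of $Q$. Thus
\begin{equation}\label{eq:proj}
(I-QQ\tr)r=(e\tr r)\,e.
\end{equation}
The ratio is therefore the absolute value of the cotangent of the angle between $r$ and $y$. This cotangent is
\begin{equation}\label{eq:cot}
\frac{\|r\|}{\|g_\perp\|}\cot\psi-\frac{g_\parallel}{\|g_\perp\|},
\end{equation}
where $g_\parallel\in\BR$ and $g_\perp$ are the components of $g$ along and orthogonal to $r$. The slope in \eqref{eq:cot} is $1+\mathcal{O}_P(n^{-1/2})$, the shift is $\mathcal{O}_P(n^{-1/2})$, and both are independent of $\psi$.

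Multiplying $\chi_{n-p}/\chi_p$ by $1+x$, for small $|x|$, changes its law by at most $C\sqrt p\,|x|$ in TV. This follows from Pinsker's inequality for the Gaussian vector in the denominator. Adding $x$ also changes the law by at most $C\sqrt p\,|x|$, because it shifts the numerator by $x\chi_p$, and chi densities are unimodal and uniformly bounded. Since $p/n\to0$, the variable \eqref{eq:cot} is within $o_P(1)$ of $\chi_{n-p}/\chi_p$ in conditional TV. In particular, $e\tr r>0$ w.h.p.

At a TV cost of $o(1)$, we may thus assume that $Q$ is uniform and independent of $\mathcal{G}$, and by \eqref{eq:proj} that $e$ is the normalization of $(I-QQ\tr)r$. Then $Y=\lambda'r+m+QS\theta_2'$, where
\begin{gather*}
\lambda'\defeq\lambda\chi/\|(I-QQ\tr)r\|,\\
\theta_2'\defeq\theta_2+S^{-1}(\lambda\xi-\lambda'Q\tr r).
\end{gather*}
The shift $\theta_2'-\theta_2$ is independent of $\theta_2$ and has norm $\mathcal{O}_P(\nu)$. So $\theta_2'$ can be replaced by $\theta_2$ at a TV cost of $o(1)$. The factor $\lambda'/\lambda$ is independent of $\lambda$ and tends to one in probability. So $\lambda'$ can next be replaced by $\lambda$ at a further cost of $o(1)$. We arrive at $Y=\Phi_n\theta^*+w$ with
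\begin{equation}
\theta^*\defeq(\lambda\tau\omega_1,\theta_2),\qquad w\defeq\lambda(r-\tau u')+m.
\end{equation}

W.h.p., $\max_t|u'_t-u_t|\leq n^{-2}\log n$ and $\max_t|r_t|\leq2\sqrt{\log n}$. Lemma \ref{lem:law}(c) and a union bound then show that $\sign(w_t)=s_t$ for all $t$ w.h.p. We may therefore replace $w_t$ by $s_t|w_t|$. Given $(u,\Phi_n,\omega_1,\lambda,\theta_2)$, the pairs $(r_t,m_t)$ are independent and have their conditional laws given $u_t$. By Lemma \ref{lem:law}(b), the variables $s_t|w_t|$ satisfy \ref{a:med} conditionally. This proves the first part of the theorem.

\emph{Step iv)} It suffices to prove \eqref{eq:ld} uniformly for each fixed $\psi$ with $\sin^2\psi\geq\nu^2/4$. In this step, $r,m,u,y,z$ refer to a single observation. The variables $y$ and $z$ are independent standard normal variables, independent of $m$. In particular, the labels have the same law under $\BP_0$ and $\BP_1$.

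Let $\mathcal{L}_\omega$ be the likelihood ratio of one observation given $\omega=(\omega_1,\omega_2)$. Its conditional null mean given the label is one. Expand the full likelihood ratio into the terms $\BE_\omega\prod_{t\in A}(\mathcal{L}_{\omega,t}-1)$, $A\subseteq[n]$. These terms are mutually orthogonal, and those with $|A|>D$ are orthogonal to $\CF_D$. By the Cauchy--Schwarz inequality, it is enough to show that
\begin{equation}\label{eq:sum}
\sum_{j=1}^D\binom nj\BE K^j\to0,
\end{equation}
where $K\defeq\BE_0[(\mathcal{L}_\omega-1)(\mathcal{L}_{\omega'}-1)]$ and $\omega'$ is an independent copy of $\omega$.

Put $\varrho_1\defeq\omega_1\tr\omega_1'$ and $\varrho_2\defeq\omega_2\tr\omega_2'$. Hermite expansion in the two hidden coordinates gives
\begin{gather*}
K=\sum_{i\geq1}\sum_{l\geq0}(1-n^{-4})^i\,a_{il}\,\varrho_1^i\varrho_2^l,\\
a_{il}\defeq\BE\big(\BE[h_i(u)h_l(z)\,|\,y,m]\big)^2.
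\end{gather*}
There are no terms with $i=0$, because $z$ is standard normal given the label. By Parseval's identity and Jensen's inequality, $\sum_la_{il}\leq\BE h_i(u)^2$. Mehler's formula states that $\sum_ix^ih_i(u)^2=(1-x^2)^{-1/2}\exp(xu^2/(1+x))$ for $0\leq x<1$. Hence
\begin{equation}\label{eq:crude}
|K|\leq n^2\exp(16B^2|\varrho_1|).
\end{equation}
The same computation shows that $\mathcal{L}_\omega\in L^2(\BP_0)$.

We next bound the contribution of $G$. Write $G=\sum_j\hat G_jh_j$. The addition formula
\begin{equation*}
h_j(r)=\sum_{l=0}^j\binom jl^{1/2}\cos^{j-l}\!\psi\,\sin^l\!\psi\;h_{j-l}(y)h_l(z)
\end{equation*}
yields
\begin{equation}\label{eq:blur}
\sum_l2^{-l}\,\BE\big(\BE[G(r)h_l(z)|y]\big)^2
=\sum_j\hat G_j^2\big(1-\tfrac12\sin^2\psi\big)^j.
\end{equation}
Here $\hat G_j=\tau_0\int q(x)h_j(\tau_0x)\,dx$. We use $h_j'=\sqrt j\,h_{j-1}$, Cram\'er's inequality $|h_j(x)|\leq2e^{x^2/4}$, and the vanishing moments of $q$. Taylor's theorem then gives $|\hat G_j|\leq C\tau_0(\tau_0\sqrt j)^{K_0}$. For $j\leq d^\epsilon/\nu^2$ we have $\tau_0^2j\leq d^{-\epsilon}$, so these terms contribute at most $Cd^{-\epsilon K_0}$ to \eqref{eq:blur}. The other terms contribute at most $\exp(-d^\epsilon/8)\,\BE G^2$, and $\BE G^2\leq C\tau_0$. Thus \eqref{eq:blur} is $\mathcal{O}(d^{-4})$.

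Choose $0<\delta<\min\{1/30,\epsilon/2,(3-\kappa)/6\}$ and put $\varrho_0\defeq d^{\delta-1/2}$. Let $\CB$ be the event that $|\varrho_1|>\varrho_0$ or $|\varrho_2|>1/2$. Given $(r,m)$, the variable $u$ is independent of $(y,z)$. So in $a_{il}$ we may replace $h_i(u)$ by its conditional mean from Lemma \ref{lem:law}(d). We apply Parseval's identity to $F_i$ and \eqref{eq:blur} to $G$. Since $B^2\varrho_0\to0$, the sums over $i$ are geometric, and outside $\CB$,
\begin{align*}
n|K|&\leq Cn\big(\Lambda^2\varrho_0^3+\Lambda B^3\varrho_0^4+\varrho_0^6+d^{-4}\big)\\
&\leq C\log^2\!d\,\big(d^{3\delta-\frac1{10}}+d^{4\delta-2\epsilon}+d^{6\delta+\kappa-3}+d^{-1}\big),
\end{align*}
where we used \eqref{eq:Bfacts}. This tends to zero, so the complement of $\CB$ contributes $o(1)$ to \eqref{eq:sum}.

Finally, $\BE e^{x\varrho_i}\leq e^{x^2/(2p)}$ for $i=1,2$, and hence $\BP(\CB)\leq4\exp(-d^{2\delta}/4)$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the event $\CB$ contributes at most
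\begin{equation*}
CDn^{3D}\exp\big(CD^2B^4/d-d^{2\delta}/8\big).
\end{equation*}
This tends to zero because $B^4\leq16d^{4/5}$ and $D\log n=o(d^{2\delta})$. The proof is complete.
\end{proof}

\section{Discussion}
The results identify a computational role for the symmetry assumption of SPS. For $a\geq2$, the noise on which size is measured in Theorem \ref{thm:lower} is symmetric and has bounded variance. On these very data the SPS EOA has size $\mathcal{O}_P(\nu)$, and the LAD estimate has error $\nu$ up to logarithms. By Remark \ref{rem:stat}, a valid ellipsoid of nearly that size also exists. Under Hypothesis H, the loss for $\kappa<3$ arises only when the guarantee must both hold without symmetry and be computed in polynomial time.

The tails of the noise have a similar status. They do not affect the exponent under unlimited computation, but they enter \eqref{eq:gamma} when $\kappa<5/3$. In the extreme case $a=1$ and $\kappa\leq7/5$, the exponent is zero. Under Hypothesis H, no valid polynomial-time ellipsoid then shrinks at any polynomial rate, although the estimation error does.

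The analysis has three limitations. First, optimality among all polynomial-time procedures for $\kappa<3$ depends on Hypothesis H. Second, sizes are analyzed only for independent standard Gaussian regressors. Coverage holds for any exogenous regressors, including those of finite impulse response systems, but Theorem \ref{thm:size} does not treat their shift structure. Third, the size bounds determine exponents as $d\to\infty$, and we have not optimized constants or logarithms.

\section{Conclusion}
We constructed a polynomial-time confidence ellipsoid for linear regression that has finite sample coverage under independent median-zero noise. For Gaussian regressors and regular noise densities, we bounded its size for every polynomial relation between $n$ and $d$ and every moment order $a\geq1$. The exponent is statistically optimal when $n\geq d^3$. Below that threshold, it is matched by a reduction from a detection problem that low-degree statistics cannot solve.

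Natural next steps are to derive the lower bound from a standard average-case assumption, and to extend the size analysis to time-shifted regressors.

\appendices
\section{Proof of Lemma \ref{lem:law}}\label{app:law}
\begin{proof}
We construct a finite measure that is invariant under $(r,m,u)\mapsto(-r,-m,-u)$, and normalize it at the end. Recall that $\tau_0\leq\tau\leq d^{-2\epsilon}$.

\emph{Step i) Small residuals.} We first define the part with $m=0$ and $|r|\leq2\tau$. For $x>0$, let $\pi_x$ put mass $1/(1+x^2)$ at $x$ and the remaining mass at $-1/x$. Its first three moments are $0$, $1$ and $x-1/x$. For $0<r\leq2\tau$, let
\begin{gather*}
c_r\defeq\max\{1/B,\ r/(2\tau)\},\\
p_r\defeq\frac{1/c_r-c_r}{1/c_r-c_r+B-1/B}\leq\frac{2}{c_rB}.
\end{gather*}
The mixture $(1-p_r)\pi_{c_r}+p_r\pi_B$ has moments $0,1,0$.

Put $b\defeq\tau_0/(2\tau)\leq1/2$ and $b_r\defeq b\,\BI(\tau_0\leq r\leq2\tau_0)$. Give $r$ the density $f_0$. Given $r$, with probability $1/2$ let $u=\pm b_r$ with a fair sign. Otherwise, let $u$ be $(2-b_r^2)^{1/2}$ times a draw from the mixture. Negative $r$ are treated by reflection. The conditional moments of $u$ are again $0,1,0$. Moreover, $|u|\leq\sqrt2B$, and for $r>0$,
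\begin{gather}
\BE[|u|^3\,|\,r]\leq C/c_r,\notag\\
\int_0^{2\tau}\frac{dr}{c_r}\leq C\Lambda,\qquad\int_0^{2\tau}\frac{dr}{c_r^2}\leq4\tau B.\label{eq:ints}
\end{gather}

Let $\eta_0$ be the integral of $u$ over the set $\{0<r<\tau u\}$. Two atoms can lie in this set. The atom $(2-b_r^2)^{1/2}B$ contributes at most $C/(c_rB^2)$ for each $r$. The atom $(2-b_r^2)^{1/2}c_r$ lies in the set only if $r<\sqrt2\tau/B$, and then it contributes at most $\sqrt2/B$. Hence $0\leq\eta_0\leq C\Lambda/B^2$. As $\BE[u\,|\,r]=0$, the integral of $su$ over this part is $-4\eta_0$.

\emph{Step ii) Correction at scale $\tau_0$.} Let $o_x$ be the signed measure with mass $1$ at $x$ and mass $-1$ at $-x$. We add the signed measure
\begin{equation}\label{eq:pert}
\eta\,q(r/\tau_0)\,dr\;o_b(du),\qquad\eta\defeq\frac{\eta_0}{b\tau_0}.
\end{equation}
Since $\eta\leq C\tau\Lambda/(B\tau_0)^2=Cd^{-2\epsilon}\log d\to0$, the sum is nonnegative for large $d$. The marginal of $r$ and the reflection symmetry are unchanged. On the support of \eqref{eq:pert} we have $s=\sign(r)$, so the integral of $su$ increases by $4\eta b\tau_0=4\eta_0$.

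For a Borel set $A$, let $\CI(A)$ be the integral of $s\,\BI(u\in A)$ over the part constructed so far. Then $\CI$ is an odd signed measure, and
\begin{equation}\label{eq:imb}
\int u\,d\CI=0,\qquad\int(1+|u|^3)\,d|\CI|\leq C\Lambda.
\end{equation}
To obtain (b), the rest of the construction must cancel $\CI$.

\emph{Step iii) Decomposition by scale.} For $j\geq1$, form $\CI_j$ from $\CI$ by replacing its part outside $[-2^j,2^j]$ with the combination of $o_{2^j}$ and $o_1$ that has the same first and third moments. By \eqref{eq:imb}, these moments are $\mathcal{O}(\Lambda4^{-j})$ and $\mathcal{O}(\Lambda)$. The coefficients of $o_{2^j}$ and $o_1$ are therefore $\mathcal{O}(\Lambda8^{-j})$ and $\mathcal{O}(\Lambda4^{-j})$.

Let $j_0$ be the largest integer with $\tau2^{j_0}\leq1/2$, and $j_1$ the smallest with $2^{j_1}\geq2B$. Note that $\CI_j=\CI$ for $j\geq j_1$. Put $\sigma_*\defeq\CI_{j_0}$, and $\sigma_j\defeq\CI_{j+1}-\CI_j$ for $j_0\leq j<j_1$. This range may be empty. Then $\CI=\sigma_*+\sum_j\sigma_j$. Each of these measures $\sigma$ is odd, is supported on $[-4B,4B]$, has first moment zero, and satisfies $\int(1+|u|^3)\,d|\sigma|\leq C\Lambda$. In addition, $\sigma_j$ is supported on $[-2^{j+1},2^{j+1}]$ and has third moment zero. For a large constant $C_1$,
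\begin{gather*}
\int(1+u^2)\,d|\sigma_*|\leq P_*\defeq C_1\Lambda,\\
\int(1+u^2)\,d|\sigma_j|\leq P_j\defeq C_1\Lambda2^{-j}.
\end{gather*}

Let $N_j$ be the negative part of $\sigma_j$ plus a symmetric measure on $\{-2,0,2\}$, chosen so that the mass and the second moment of $N_j$ both equal $P_j$. This is possible because both quantities are at most $P_j/2$ for the negative part. The measure $N_j$ minus its reflection is $-\sigma_j$, and $\int h_i\,dN_j=0$ for $i=1,2,3$. Define $N_*$ from $\sigma_*$ and $P_*$ in the same way. It satisfies $\int h_i\,dN_*=0$ for $i=1,2$.

\emph{Step iv) The remaining mass.} Let $\pi_*$ put mass $2/3$ at $0$ and $1/6$ at each of $\pm\sqrt3$. It has the first five moments of $\mathcal{N}(0,1)$. We add the following parts and their reflections:
\begin{itemize}
\item for $m=0$ and $r>2\tau$, $r\notin[1,2]$, the measure $f_0(r)\,dr\,\pi_*(du)$;
\item for $m=0$ and $r\in[1,2]$, the measure $dr\,[N_*+(f_0(r)-P_*)\pi_*](du)$;
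\item for $m=\tau2^j\log n$, $j_0\leq j<j_1$, and all $r\in\BR$, the measure $f_0(r)\,dr\,N_j(du)$.
\end{itemize}
These are nonnegative because $P_*\to0$. The total mass is $1+2\sum_jP_j=1+o(1)$, and we normalize it to one.

On the three listed parts $s=1$, and on their reflections $s=-1$. As $\pi_*$ is symmetric, they contribute $-\sigma_*-\sum_j\sigma_j=-\CI$ to the signed marginal of $u$. This proves (b).

For each value of $m$, the density of $r$ is proportional to $f_0$. If $a<\infty$, then \eqref{eq:B} gives $\nu^{1+a}B^{2a}\leq1$, and so
\begin{align*}
\BE|m|^a&\leq C\sum_{j_0\leq j<j_1}\Lambda2^{-j}(\tau2^j\log n)^a\\
&\leq C\tau^{1+a}B^{a-1}\log^{a+2}d\to0.
\end{align*}
If $a=\infty$, then $\tau B\leq d^{-2\epsilon}$. Thus $j_0\geq j_1$ and $m=0$. This proves (a).

For (c), observe that $|r-\tau u|>\tau/4$ if $m=0$ and $|r|>2\tau$. If $m=0$ and $0<r\leq2\tau$, then either $\tau u\leq r/\sqrt2$, in which case $|r-\tau u|\geq r/4$, or $u$ takes one of at most five fixed values. Since $r$ has a bounded density, the first claim follows. The second follows from $\tau2^j>1/4$ and $|u|\leq2^{j+1}$.

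For (d), the measure \eqref{eq:pert} accounts for the term with $\vartheta_i\defeq\eta(h_i(b)-h_i(-b))$, and $F_i$ accounts for the rest. The moment identities above give $F_1=F_2=0$. They also show that $F_3$ vanishes unless $m=0$ and $1\leq|r|\leq2$, where it is $\mathcal{O}(\Lambda)$. For $i\geq4$ we use $|h_i(u)|\leq(1+|u|)^i$. By \eqref{eq:ints}, the small residuals contribute at most $C^iB^{2i-6}\tau B$ to $\BE F_i^2$. The other parts with $m=0$ contribute at most $C^i(\Lambda^2B^{2i-6}+\BI(i\geq6))$. The parts with $m\neq0$ contribute at most
\begin{equation*}
C^i\sum_{j_0\leq j<j_1}\frac{(\Lambda2^{j(i-3)})^2}{P_j}\leq C^i\Lambda B^{2i-5}.
\end{equation*}
Adding the three bounds proves (d).
\end{proof}

\section{Proof of Lemma \ref{lem:norm}}\label{app:tech}
For exactly Gaussian vectors, the sum-of-squares certificates of \cite{DHPT} reach the exponent that we obtain for $\beta$, up to an arbitrarily small loss, in polynomial time. The argument below needs a single eigenvalue of $M$ and tolerates the non-Gaussian direction created by selecting $T$.

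We use two known inequalities. The first is decoupling \cite[Theorem 3.1.1]{dlPG}. For independent $g_i$, an independent copy $\{g_j'\}$ and matrix-valued functions $f_{ij}$,
\begin{equation}\label{eq:dec}
\BE\Big\|\sum_{i\neq j}f_{ij}(g_i,g_j)\Big\|^2\leq C\,\BE\Big\|\sum_{i\neq j}f_{ij}(g_i,g_j')\Big\|^2.
\end{equation}
The second is the matrix Rosenthal inequality \cite{Tropp}. For independent positive semidefinite matrices $Z_j$ of order $d'\geq2$,
\begin{equation}\label{eq:ros}
\BE\Big\|\sum_jZ_j\Big\|\leq2\Big\|\sum_j\BE Z_j\Big\|+C\log d'\;\BE\max_j\|Z_j\|.
\end{equation}

\begin{proof}
For sequences $A=(A_i)$ and $A'=(A_i')$ of $k$ symmetric matrices, let $\mathcal{M}(A,A')$ be the block matrix whose $(i,j)$ block is $A_j'A_i$. Its transpose is $\mathcal{M}(A',A)$. Deleting the diagonal blocks of a matrix at most doubles its norm. We also put
\begin{equation*}
\langle A\rangle\defeq\sup_{\|x\|=1}\Big\|\sum_ix_iA_i\Big\|_F.
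\end{equation*}

\emph{Step i)} Suppose first that all $\delta_i=0$. Write $G_i\defeq g_ig_i\tr-I$, and let $M_0$ be the resulting matrix $M$. The covariance matrix of the vectorization of $G_i$ has norm $2$. Applying \eqref{eq:ros} to the outer products of these vectorizations gives
\begin{equation}\label{eq:gram}
\BE\langle G\rangle^2\lesssim k+d^2.
\end{equation}

By \eqref{eq:dec}, $\BE\|M_0\|^2\leq C\,\BE\|\mathcal{M}(G,G')\|^2$, where $G'$ is an independent copy of $G$. We have $\mathcal{M}(G,G')\mathcal{M}(G,G')\tr=\sum_jZ_j$, where $Z_j$ has blocks $G_j'G_iG_{i'}G_j'$. Given $G$, these matrices are independent and positive semidefinite. For any fixed matrix $V$, Wick's formula gives $\BE[G_j'VG_j']=V\tr+\trace(V)I$. The conditional mean of $Z_j$ thus has blocks $G_{i'}G_i+\trace(G_iG_{i'})I$, and
\begin{equation*}
\|\BE[Z_j\,|\,G]\|\leq\|M_0\|+\max_i\|G_i\|^2+\langle G\rangle^2.
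\end{equation*}

Next, $\|Z_j\|=\|\sum_iG_i(G_j')^2G_i\|$. We use $(xx\tr-I)^2\preceq\|x\|^2xx\tr+I$ and $G_ig_j'=(g_i\tr g_j')g_i-g_j'$. With $R\defeq\sum_ig_ig_i\tr$, this gives
\begin{align*}
\|Z_j\|\leq{}&2\|g_j'\|^2\Big(\max_i(g_i\tr g_j')^2\|R\|+k\|g_j'\|^2\Big)\\
&+\max_i\|g_i\|^2\|R\|+k.
\end{align*}
In every fixed $L^q$ norm, the maxima of $\|g_i\|^2$, $\|g_j'\|^2$ and $(g_i\tr g_j')^2$ are $\mathcal{O}(d\log d)$, and $\|R\|$ is $\mathcal{O}(k)$. By H\"older's inequality, $\BE\max_j\|Z_j\|\lesssim d^2k$.

We apply \eqref{eq:ros} conditionally on $G$ and use \eqref{eq:gram}. For $x\defeq(\BE\|M_0\|^2)^{1/2}$, the result is $x^2\lesssim k(x+k+d^2)$. Hence $x\lesssim k+d\sqrt k$, and Markov's inequality gives the same bound for $\|M_0\|$.

\emph{Step ii)} In general, $A_i=G_i+E_i$, where $E_i\defeq ef_i\tr+f_ie\tr$ and $f_i\defeq\delta_ig_i+\delta_i^2e/2$. The matrix $F$ with columns $f_i$ satisfies $\|F\|\lesssim\sqrt k$, and $\langle E\rangle\leq2\|F\|$. For any sequence $A'$ and any block vector $x=(x_j)$, the $i$th block of $\mathcal{M}(E,A')x$ is
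\begin{equation*}
\Big(\sum_j(f_i\tr x_j)A_j'\Big)e+\Big(\sum_j(e\tr x_j)A_j'\Big)f_i.
\end{equation*}
For each of the two terms, the sum over $i$ of the squared norms is at most $\langle A'\rangle^2\|F\|^2\|x\|^2$. Therefore $\|\mathcal{M}(E,A')\|\leq2\|F\|\langle A'\rangle$. Since
\begin{equation*}
\mathcal{M}(A,A)-\mathcal{M}(G,G)=\mathcal{M}(E,A)+\mathcal{M}(G,E),
\end{equation*}
we conclude from \eqref{eq:gram} that
\begin{equation*}
\|M-M_0\|\leq C\|F\|(\langle G\rangle+\|F\|)\lesssim k+d\sqrt k.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ljung} L. Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{CampiWeyer} M. C. Campi and E. Weyer, ``Guaranteed non-asymptotic confidence regions in system identification,'' \emph{Automatica}, vol. 41, pp. 1751--1764, 2005.
\bibitem{SPS} B. Cs. Cs\'aji, M. C. Campi, and E. Weyer, ``Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 1, pp. 169--181, 2015.
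\bibitem{EOA} Sz. Szentp\'eteri and B. Cs. Cs\'aji, ``Finite sample analysis of distribution-free confidence ellipsoids for linear regression,'' arXiv:2409.08801, 2024.
\bibitem{Ridge} Sz. Szentp\'eteri and B. Cs. Cs\'aji, ``Distribution-free confidence ellipsoids for ridge regression with PAC bounds,'' arXiv:2601.13436, 2026.
\bibitem{Koenker} R. Koenker and G. Bassett, ``Regression quantiles,'' \emph{Econometrica}, vol. 46, pp. 33--50, 1978.
\bibitem{Coudin} E. Coudin and J.-M. Dufour, ``Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form,'' \emph{Econometrics J.}, vol. 12, pp. S19--S49, 2009.
\bibitem{CHJ} V. Chernozhukov, C. Hansen, and M. Jansson, ``Finite sample inference for quantile regression models,'' \emph{J. Econometrics}, vol. 152, pp. 93--103, 2009.
\bibitem{Guille} C. Guille-Escuret and E. Ndiaye, ``Finite sample confidence regions for linear regression parameters using arbitrary predictors,'' arXiv:2401.15254, 2024.
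\bibitem{Universal} L. Wasserman, A. Ramdas, and S. Balakrishnan, ``Universal inference,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, pp. 16880--16890, 2020.
\bibitem{Takatsu} K. Takatsu and A. K. Kuchibhotla, ``Honest inference for stochastic optimization,'' arXiv:2501.07772, 2025.
\bibitem{Xie} D. Xie, C. Gao, and J. Lafferty, ``Confidence intervals for linear models with arbitrary noise contamination,'' arXiv:2511.07605, 2025.
\bibitem{DGKL} I. Diakonikolas, C. Gao, D. M. Kane, and Y. Luo, ``Adaptive robust confidence sets in high dimensions,'' arXiv:2610.15723, 2026.
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.
\bibitem{DKongS} I. Diakonikolas, W. Kong, and A. Stewart, ``Efficient algorithms and lower bounds for robust linear regression,'' in \emph{Proc. SODA}, 2019.
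\bibitem{GHR} V. Guruswami, J.-T. Hsieh, and P. Raghavendra, ``Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold,'' arXiv:2405.05373, 2024.
\bibitem{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, ``SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more,'' arXiv:2412.21203, 2024.
\bibitem{MaoWein} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081, 2021.
\bibitem{ChenOrsi} H. Chen and T. d'Orsi, ``On the well-spread property and its relation to linear regression,'' arXiv:2206.08092, 2022.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
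\bibitem{BBHLS} M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, ``Statistical query algorithms and low-degree tests are almost equivalent,'' in \emph{Proc. COLT}, 2021.
\bibitem{ZSWB} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Proc. COLT}, 2022.
\bibitem{Mao} S. Mao, ``The polynomial-time low-degree conjecture is false,'' arXiv:2607.20318, 2026.
\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{Tropp} J. A. Tropp, ``The expected norm of a sum of independent random matrices: An elementary approach,'' in \emph{High Dimensional Probability VII}. Birkh\"auser, 2016, pp. 173--202.
\end{thebibliography}

\end{document}
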